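# THE PRICE OF EXTERNALITIES IN PAYOFF-BASED NO-REGRET LEARNING: A SHARP HÖLDER THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding a function of the opponents' actions to a player's payoff changes no individual gradient, equilibrium or regret. It does change what a payoff-based learner observes, and methods that reuse past payoffs assume that this *externality* is locally Lipschitz. We determine what such an assumption buys in strongly monotone games with unbounded action spaces and one exact payoff observation per round. For any modulus of continuity $\omega$, a no-regret rule can converge geometrically in all games with $\omega$-continuous externalities *if and only if $\omega$ is Hölder*. With no assumption on the externalities, the best almost sure rate compatible with $\tilde{\mathcal O}(\sqrt n)$ regret against strongly concave adversaries is $\exp(-\Theta(n^{3/4}))$. We also find the optimal exponent for intermediate moduli and larger regret budgets. Adaptation is impossible: a rule with $\tilde{\mathcal O}(\sqrt n)$ regret that converges geometrically without externalities cannot beat the mean-square exponent $1/2$ in all games with continuous payoffs. Against oblivious adversaries, by contrast, geometric convergence needs no regularity at all.

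## 1 INTRODUCTION

A player who sees only its realized payoff must separate the effect of its own experiments from the effect of everyone else's moves. Classical one-point gradient estimators treat the second effect as noise. In strongly monotone games they reach a mean-square error of order $n^{-1/2}$, which matches the lower bound for noisy observations (Shamir, 2013).

When payoffs are exact, subtracting the previous payoff does better. Huang and Hu (2023) obtain $\mathcal O(n^{-1+\epsilon})$ on compact domains, and the SPOG algorithm (Anonymous, n.d.) obtains $\tilde{\mathcal O}(n^{-2/3})$ on unbounded ones. The analysis of SPOG rests on its Assumption 1(iv),

$$\|\nabla u_i(x)\|\le G(1+\|x\|). \tag{G}$$

This is its only hypothesis on the game that cannot be read off the pseudo-gradient. It restricts the part of $u_i$ that depends on the opponents alone, which is strategically irrelevant and invisible to first-order methods. We ask:

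> *How regular must the strategically irrelevant part of a game be for no-regret players to learn it quickly from payoffs?*

| Algorithm | Actions | Externalities | Squared distance | Adversaries with $\tilde{\mathcal O}(\sqrt n)$ regret |
|---|---|---|---|---|
| Ba et al. (2025) | Compact | Smooth | $\tilde{\mathcal O}(n^{-1/2})$ | Strongly concave, oblivious |
| Huang and Hu (2023) | Compact | Smooth | $\mathcal O(n^{-1+\epsilon})$ | Not addressed |
| SPOG | Unbounded | (G) | $\tilde{\mathcal O}(n^{-2/3})$ | Not addressed |
| AGP, dense | Unbounded | Hölder | $e^{-\Theta(n)}$ | Concave, adaptive |
| AGP, sparse | Unbounded | Arbitrary | $e^{-\Theta(n^{3/4})}$ | Strongly concave, adaptive |
| AGP, paired | Unbounded | Arbitrary | $e^{-\Theta(n)}$ | Concave, oblivious |

Table 1: One-point learning in strongly monotone games. Earlier rates are in mean square. The AGP rates are almost sure and come with mean-square bounds of any prescribed polynomial order. Here $\Theta$ indicates a matching lower bound for all rules.

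**Contributions in the context of related work.**

1. We show that Hölder continuity is exactly the condition under which geometric convergence and no regret are compatible (Theorem 4.1).
2. We introduce *audited gradient play* (AGP), which needs no labels, communication or shared randomness. It attains the optimal rate exponent along a scale of moduli running from bounded to Lipschitz (Theorems 4.2–4.3 and Corollary 4.4).
3. We show that the $n^{-1/2}$ barrier returns in noiseless games for rules that exploit (G) in full (Theorem 4.5).

Section 2.3 discusses the work in Table 1 and the ideas we borrow.

## 2 PRELIMINARIES

### 2.1 Monotone Games and Their Externalities

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{D_i}$ and receives $u_i(x)$. Let $v_i=\nabla_{x_i}u_i$ and $v=(v_i)_i$, and let $D\ge\sum_iD_i$.

**Assumption 1.** Each $u_i$ is Borel and differentiable in $x_i$. For some $0<\mu\le L$, the map $v$ is $L$-Lipschitz and $\langle v(x)-v(x'),x-x'\rangle\le-\mu\|x-x'\|^2$ for all $x,x'$.

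The game then has a unique Nash equilibrium $x^\star$, and $v(x^\star)=0$. The *externality* of player $i$ is $h_i(x_{-i})=u_i(0,x_{-i})$, so that

$$u_i(x)=h_i(x_{-i})+\int_0^1\langle v_i(rx_i,x_{-i}),x_i\rangle\,dr. \tag{1}$$

Assumption 1 allows $h_i$ to be any Borel function.

**Definition 2.1 (Modulus).** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(1)=1$ and $\omega(r)/r$ nonincreasing. It is *Hölder* if $\omega(r)=\mathcal O(r^\theta)$ for some $\theta>0$. A game *has modulus $\omega$* if each bounded set admits a constant $G$ such that $|h_i(y)-h_i(y')|\le G\,\omega(\|y-y'\|)$ on that set, for all $i$.

The integral in (1) is locally Lipschitz, and $\omega(r)\ge r$ for $r\le1$. We may therefore replace $h_i$ by $u_i$ in this definition. A useful scale is

$$\omega_\beta(r)=\exp\big(1-\log^\beta(e/r)\big),\qquad 0<r\le1,\quad \beta\in[0,1].$$

Modulus $\omega_0\equiv1$ means local boundedness. Modulus $\omega_1$ means local Lipschitz continuity, which (G) implies.

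### 2.2 Performance Criteria

A *rule* is a Borel map from a private random seed and the player's past payoffs to its next action. Seeds are independent across players. We write $X_n$ for the profile *actually played* in round $n$, including all experiments.

**Definition 2.2 (Speed).** Let $K(n)\to\infty$. A profile of rules has *speed $K$* in a game if

$$\liminf_{n\to\infty}\frac1{K(n)}\log\frac1{\|X_n-x^\star\|}>0\quad\text{almost surely.}$$

Speed $n$ is called *geometric convergence*.

For $\nu\in[0,1]$, let $\mathcal F_\nu$ be the set of differentiable $\nu$-strongly concave functions with $|f(0)|\le1$ and $\|\nabla f(x)\|\le1+\|x\|$. An *adaptive* adversary chooses $f_t\in\mathcal F_\nu$ using its own randomness and the player's earlier actions. The player then observes $f_t(X_{t,i})$. The regret of a rule is

$$\mathrm{Reg}_\nu(n)=\sup_{\text{adversary}}\ \sup_{\|y\|\le1}\ \mathbb E\sum_{t=1}^n\big[f_t(y)-f_t(X_{t,i})\big].$$

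Thus $\mathrm{Reg}_1\le\mathrm{Reg}_\nu\le\mathrm{Reg}_0$. We write $\mathrm{Reg}^{\rm obl}$ for $\mathrm{Reg}_0$ restricted to *oblivious* adversaries, who fix all the $f_t$ in advance. Our upper bounds hold, with the same proofs, for comparators in any fixed ball.

### 2.3 Related Work

**Zeroth-order feedback.** Bravo et al. (2018) proved the rate $n^{-1/3}$ in strongly monotone games. Drusvyatskiy et al. (2022) improved it to $n^{-1/2}$, and Ba et al. (2025) combined that rate with $\tilde{\mathcal O}(\sqrt n)$ regret. Subtracting the last payoff is the residual feedback of Zhang et al. (2022), used in games by Huang and Hu (2023) and by SPOG. These are the closest predecessors of this work. The non-strategic component of a game is isolated by Candogan et al. (2011). We know of no earlier result relating its regularity to optimal learning rates.

**Fast convergence without regret guarantees.** Labelled players could converge geometrically by taking turns at finite differences. Extremum seeking separates players by frequency (Frihauf et al., 2012), and decaying dithers give exact exponential convergence for a single agent (Yilmaz et al., 2024). Our subject is whether such speed is compatible with no regret.

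**Robustness and lower bounds.** Running a fast protocol, testing it, and falling back on a safe algorithm is an established design (Daskalakis et al., 2011; Bubeck and Slivkins, 2012). Auer and Chiang (2016) prove limits on it for stochastic bandits. We borrow their device of an adversary that stops once the learner explores. Fiegel et al. (2025) show that last-iterate guarantees have an intrinsic cost in matrix games with sampled actions. Our lower bound uses nested intervals in the manner of Nemirovski and Yudin (1983). It hides a gradient behind an additive offset as in Shamir (2013), but the offset is now a fixed function of the opponent's action.

## 3 AUDITED GRADIENT PLAY

AGP uses two kinds of experiment. Frequent, very small *probes* locate the equilibrium. Rare *audits* check that the player is still best-responding.

The players share the round counter, the bounds $\mu,L,D$, an integer $A\ge1$ and one of three schedules. Set

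$$q=\frac{\mu}{8DL},\quad \eta=\frac{\mu}{2L^2},\quad \gamma=\frac{\eta q\mu}{2},\quad s=2A+2,\quad \ell=s+2,\quad c_0=\frac{\gamma}{4\ell}.$$

Epoch $m$ consists of the rounds $T\le n<2T$, where $T=2^m$. In this epoch, put $\sigma=e^{-T}$ and $p=T^{-1/2}$. Each player keeps a base point $Z_i$ in $[-m,m]^{D_i}$, a logarithmically growing envelope as in SPOG.

**Steps.** A step lasts $\ell$ rounds, indexed by $j=0,\dots,s+1$. The player first draws a vector $e$. Each of its coordinate vectors has probability $q$, and otherwise $e=0$.

Its *intended action* is $Z_i$ in round $0$ and $Z_i+r_je$ in round $j\ge1$, where $r_j$ is drawn uniformly from $[\sigma,2\sigma]$ in that round. From the payoffs $b_j$ it forms the slopes $S_j=(b_j-b_0)/r_j$. It then updates

$$Z_i\leftarrow\mathrm{Proj}_{[-m,m]^{D_i}}(Z_i+\eta S_1e)\qquad\text{if }\max_j|S_j-S_1|\le2L\sigma, \tag{STEP}$$

and otherwise keeps $Z_i$. Because the radii are random, interference from other players is very unlikely to pass this test.

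**Audits.** The schedule declares some rounds *open*. In an open round, with probability $p$, the player adds $\delta w$ to its intended action. Here $w$ is uniform on $\{0,\pm e_1,\dots,\pm e_{D_i}\}$. The audit *fails* if the payoff differs from that of the previous round by more than $\delta/T$. The residual that SPOG uses as an estimator thus serves here as a test.

**Schedules.** Every epoch begins with a warm-up of $\lceil\sqrt T\rceil$ steps without audits. It continues in one of the following ways.

- **Dense$(\omega)$.** Steps follow one another and every round is open. The player uses the *fine* radius $\delta=\min\{T^{-2},T^2\omega(e^{-c_0T})\}$ until its $m$-th failure, and the *coarse* radius $\delta=T^{-2}$ afterwards.
- **Sparse$(\kappa)$.** Play proceeds in cycles of $B=\lceil T^{1-\kappa}\rceil$ idle rounds, with intended action $Z_i$, followed by one step. The idle rounds other than the first are open, and $\delta=\sigma$.
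- **Paired.** Steps follow one another, but each intended action is played twice and the step uses the first payoff. With probability $p$, the player audits a uniformly chosen round of the pair and compares its payoff with that of the *other* round. Again $\delta=\sigma$.

**Fallback.** After $2m$ failures, the player switches to a bandit algorithm on $[-m,m]^{D_i}$ for the rest of the epoch, with payoffs rescaled and clipped. We use the following result of Bakhtiari et al. (2026), which improves on Bubeck et al. (2017).

> **Fact.** For each $d$ and $T$ there is a bandit algorithm on $[-1,1]^d$ whose regret over $T$ rounds, against any adaptive sequence of convex losses with values in $[0,1]$, is at most $C_d\sqrt T\log^5(2T)$ with probability at least $1-1/T$.

**Algorithm 1** AGP (player indices suppressed)

```
1: Z ← 0
2: for each epoch m = 0, 1, 2, ... do   {unfinished work is dropped when it ends}
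3:    F ← 0; run the warm-up
4:    while F < 2m do
5:       follow the schedule for one round (or pair), updating Z by (STEP)
6:       if an audit fails then F ← F + 1
7:    end while
8:    run the fallback, leaving Z unchanged
9: end for
```

The basic estimate makes no reference to the externalities.

**Lemma 3.1.** *Let Assumption 1 hold and let $m$ be large. Consider a step of epoch $m$, leading from $Z$ to $Z^+$, with the fallback disabled. There is an event $\mathcal B$, determined by the end of the step, such that conditionally on the history before the step,*

$$\mathbb P(\mathcal B)\le CT^{-A-1},\qquad \mathbb E\big[\|Z^+-x^\star\|\mathbf 1_{\mathcal B^c}\big]\le(1-\gamma)\|Z-x^\star\|+C\sqrt\sigma .$$

*The constant $C$ and the threshold for $m$ depend only on $\mu,L,D,A$ and $\|x^\star\|$.*

Complete proofs of all statements are in the Appendix.

## 4 RESULTS AND ANALYSIS

### 4.1 Statement of Main Results

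The lower bounds already hold in a small class of games. Let $\mathfrak G(\omega)$ consist of the two-player games on $\mathbb R\times\mathbb R$ that have continuous payoffs and modulus $\omega$, and satisfy Assumption 1 with $\mu=\frac12$ and $L=\frac32$. In lower bounds the two players may use different rules, and regret refers to the first rule.

**Theorem 4.1 (Hölder threshold).** *Let $\omega$ be a modulus.*

*(i) If $\omega$ is Hölder, then for all $\mu,L,D$ there is a rule with $\mathrm{Reg}_0(n)=\tilde{\mathcal O}(\sqrt n)$ whose self-play converges geometrically in every game that satisfies Assumption 1 and has modulus $\omega$.*

*(ii) If $\omega$ is not Hölder, every pair of rules that converges geometrically in all games of $\mathfrak G(\omega)$ has $\limsup_n\mathrm{Reg}_1(n)/n>0$.*

Part (i) is a special case of the next theorem.

**Theorem 4.2.** *Let Assumption 1 hold and let all players run AGP. Then*

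$$\mathbb P\big(\|X_t-x^\star\|>\varepsilon(t)\text{ for some }t\ge n\big)=\mathcal O(n^{-A}), \tag{2}$$

*with the following rates and regret bounds, where $c=c(\mu,L,D,A)>0$.*

*(i) Under Dense$(\omega)$, suppose the game has modulus $\omega$ and $\omega(r)=\mathcal O(|\log r|^{-7})$ as $r\to0$. Then $\varepsilon(t)=t^3\omega(e^{-ct})$ and $\mathrm{Reg}_0(n)=\tilde{\mathcal O}(\sqrt n)$.*

*(ii) Under Sparse$(\kappa)$ with $\kappa\in[\frac12,1)$, we have $\varepsilon(t)=e^{-ct^\kappa}$ and $\mathrm{Reg}_0(n)=\tilde{\mathcal O}(n^\kappa)$. For every $\nu>0$, $\mathrm{Reg}_\nu(n)=\tilde{\mathcal O}(\sqrt n+n^{2\kappa-1})$.*

*(iii) Under Paired, $\varepsilon(t)=e^{-ct}$ and $\mathrm{Reg}^{\rm obl}(n)=\tilde{\mathcal O}(\sqrt n)$.*

*In (ii) and (iii), no constant depends on the externalities.*

*Remark.* By (2), the rates hold almost surely for large $t$. Since $\|X_n\|=\mathcal O(\log n)$ always, (2) also gives $\mathbb E\|X_n-x^\star\|^2\le\varepsilon(n)^2+\tilde{\mathcal O}(n^{-A})$.

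**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Suppose a pair of rules has speed $K$ in every game of $\mathfrak G(\omega)$, and*

$$K(n)\Big/\log\frac{n}{\omega(e^{-C_0n})}\to\infty. \tag{3}$$

*Then for some $c>0$ and all large $n$,*

$$\mathrm{Reg}_0(n)\ge cK(n),\qquad \mathrm{Reg}_1(n)\ge c\,\frac{K(n)^2}{n}-\sqrt n-2 .$$

**Corollary 4.4 (Optimal exponents).** *Let $\beta\in[0,1]$ and $\rho\in[\frac12,1)$. Among rules with regret $\tilde{\mathcal O}(n^\rho)$, the largest $\kappa$ for which speed $n^\kappa$ is attainable throughout $\mathfrak G(\omega_\beta)$ is*

$$\kappa^\star=\begin{cases}\max\{\beta,\ (1+\rho)/2\}&\text{for }\mathrm{Reg}_\nu\text{ with }\nu>0,\\ \max\{\beta,\ \rho\}&\text{for }\mathrm{Reg}_0,\\ 1&\text{for }\mathrm{Reg}^{\rm obl}.\end{cases}$$

*AGP attains these exponents for all $\mu,L,D$.*

One might hope for a single rule that converges geometrically under (G) and has speed $n^{3/4}$ otherwise. In fact, improving the exponent $3/4$ in the easiest games costs all superpolynomial convergence in some other game.

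**Theorem 4.5 (No adaptation).** *Let $\kappa\in(\frac34,1]$. Suppose a pair of rules has $\mathrm{Reg}_1(n)=\tilde{\mathcal O}(\sqrt n)$ and has speed $n^\kappa$ in each game of $\mathfrak G(\omega_1)$ where payoffs depend only on the player's own action. Then for every $b>\frac52-2\kappa$, some game in $\mathfrak G(\omega_0)$ has*

$$\limsup_{n\to\infty}\ n^{b}\,\mathbb E\|X_n-x^\star\|^2=\infty .$$

*For $\kappa=1$, this covers every $b>\frac12$.*

### 4.2 Audit Analysis

*Sketch of Proof of Theorem 4.2.* If a concave function is steep at the intended action, no baseline is close to all of its audit values. An adversary can therefore use only $\tilde{\mathcal O}(\sqrt T)$ steep open rounds before the fallback starts.

In self-play, an audit can fail for two reasons. It may coincide with another audit, which is rare. Or the opponents' progress may move the externality by more than $\delta/T$. Sparse and Paired compare only rounds with the same intended profile, so this cannot happen. Dense lets the audit radius lag behind the accuracy of the base points. These move by $e^{-c_0T}$, so a radius slightly above $\omega(e^{-c_0T})$ suffices. That radius is geometrically small when $\omega$ is Hölder. □

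### 4.3 Masking Analysis

Here and in Appendices C–D, $X_t$ and $Y_t$ denote the actions of players 1 and 2. The lower bounds use the random game

$$u_1(x,y)=-\tfrac12x^2+h(y),\qquad u_2(x,y)=-\phi(y). \tag{4}$$

Both players have dominant actions, and that of player 1 is always $0$.

**The function $\phi$.** Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(y)=y$ on $[-\frac12,\frac12]$. Fix $\lambda\in(0,\frac18]$ with $4\lambda\|\chi''\|_\infty\le1$. Let $\varsigma_1,\varsigma_2,\dots$ be independent fair signs. Put $z_0=0$ and $z_{k+1}=z_k+2\varsigma_{k+1}\lambda^{k+1}$, let $y^\star=\lim_k z_k$, and set

$$\phi(y)=\frac{y^2}2-\sum_{k\ge0}2\varsigma_{k+1}\lambda^{2k+1}\chi\Big(\frac{y-z_k}{\lambda^k}\Big). \tag{5}$$

**The function $h$.** Put

$$C_0=10\log(1/\lambda),\qquad d_m=e^{-C_02^m},\qquad a_m=\frac{\omega(d_m)}{(m+2)^2},\qquad \Lambda(r)=\cos^2(\pi r/2)\mathbf 1_{|r|\le1}.$$

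Let the coefficients $\xi_{m,j}$ be independent, with density $\mathsf p(\xi)=2\sin^2(\pi\xi)\mathbf 1_{[0,1]}(\xi)$. Set

$$h(y)=\sum_{m\ge0}a_m\sum_{j\in\mathbb Z}\xi_{m,j}\,\Lambda(y/d_m-j). \tag{6}$$

Write $m(t)=\lfloor\log_2t\rfloor$, so that $e^{-C_0t}\le d_{m(t)}\le\lambda^{5t}$. Call round $t$ *novel* if $|Y_t-Y_{t'}|>2d_{m(t)}$ for all $t'<t$. Let $\mathsf N(n)$ count the novel rounds up to $n$. The sequence $(Y_t)$ depends only on the signs and on player 2's seed.

**Lemma 4.6.** *Every realization of (4) lies in $\mathfrak G(\omega)$ and has equilibrium $(0,y^\star)$. For every rule of player 2, there is an almost surely finite random variable $M$ such that*

$$\log(1/|Y_n-y^\star|)\le C_0\,\mathsf N(n)+M\quad\text{for all }n.$$

Accuracy thus requires novel rounds. The next result turns them into regret for the *other* player.

**Proposition 4.7.** *Let $1\le n_0,k\le n$, let $g\in(0,1]$ and $Q>0$ satisfy $g\sqrt Q\le1/(8\pi)$, and let $\varepsilon_1,\dots,\varepsilon_n\in(0,\infty]$. Suppose that, in the random game (4), the event*

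$$E=\Big\{|X_t|\le\varepsilon_t\ \ \forall t\le n,\quad \sum_{t=n_0}^n\frac{X_t^2}{a_{m(t)}^2}\le Q,\quad \mathsf N(n)-\mathsf N(n_0-1)\ge k\Big\}$$

*has probability at least $\frac12$. Then*

$$\mathrm{Reg}_0(n)\ge\frac{gk}4-\sum_{t\le n}\min\{\varepsilon_t,1\}-\sqrt k-2,\qquad \mathrm{Reg}_1(n)\ge\frac{g^2k^2}{32n}-\sqrt k-2 .$$

*Sketch of Proof.* The adversary simulates player 2. In a novel round, $h(Y_t)$ involves a coefficient that has affected no earlier payoff. The adversary tilts the payoff by about $gx$ and observes $X_t$. It then absorbs the amount $gX_t$ into that coefficient, so all later observations agree with a fixed game. A Hellinger bound shows that the altered coefficients have nearly their original law. □

*Remark.* The obstruction also appears in games that satisfy (G). The proof of Proposition 4.7 is unchanged if (6) is cut off at $m=m(n)$, and the game then satisfies (G) for some $G$. Suppose a pair of rules guarantees distance at most $e^{-cK(t)}$ for all $t\ge n_1$, with probability $0.9$, in all these games. If $c$ and $n_1$ do not depend on $G$, the proof of Theorem 4.3 applies with $\omega\equiv1$.

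## 5 DISCUSSION

Condition (G) is not needed for convergence, or even for geometric convergence. It matters when fast players must also withstand an adaptive opponent, and Hölder continuity is its exact replacement for that purpose. Theorem 4.5 has a simple cause: the player who moves quickly cannot tell how rough its effect on the other player's payoff is.

Our upper bounds use exact payoffs, exponentially small probes, a common clock and known bounds $\mu,L,D$. The exponential rates are almost sure, and in mean square we prove only polynomial rates of arbitrary order. We have not optimized the constants in the exponents, and we do not treat constrained or merely monotone games.

## REFERENCES

Anonymous. Simultaneously perturbed optimistic gradient methods for payoff-based learning in games. Manuscript under review, n.d.

P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

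W. Ba, T. Lin, J. Zhang, and Z. Zhou. Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. *Operations Research*, 2025.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave $N$-person games. *NeurIPS*, 2018.

S. Bubeck, R. Eldan, and Y. T. Lee. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.

O. Candogan, I. Menache, A. Ozdaglar, and P. Parrilo. Flows and decompositions of games: harmonic and potential games. *Mathematics of Operations Research*, 2011.

C. Daskalakis, A. Deckelbaum, and A. Kim. Near-optimal no-regret algorithms for zero-sum games. *SODA*, 2011.

D. Drusvyatskiy, M. Fazel, and L. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. *CDC*, 2022.

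C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.

P. Frihauf, M. Krstić, and T. Başar. Nash equilibrium seeking in noncooperative games. *IEEE Transactions on Automatic Control*, 2012.

Y. Huang and J. Hu. Zeroth-order learning in continuous games via residual pseudogradient estimates. arXiv:2301.02279, 2023.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

C. T. Yilmaz, M. Diagne, and M. Krstić. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300, 2024.

Y. Zhang, Y. Zhou, K. Ji, and M. Zavlanos. A new one-point residual-feedback oracle for black-box learning and control. *Automatica*, 2022.

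## A PROPERTIES OF A STEP

*Proof of Lemma 3.1.* Take $m$ large enough that the envelope contains $x^\star$. Index the coordinates of the joint profile by $a$.

**Accepted slopes are accurate.** Call a round $j\in\{2,\dots,s+1\}$ *quiet* if nobody audits in it. Under Paired, this refers to its first copy. The probability that no round is quiet is at most $(Dp)^s=D^sT^{-A-1}$.

Suppose player $i$ selected coordinate $a$ and round $j$ is quiet. Condition on the earlier rounds, the audit coins, and the other players' radii in round $j$. This fixes $b_0$, $S_1$ and the opponents' action $y$, while $r_j$ remains uniform. Moreover, $\|y-Z_{-i}\|\le2\sigma\sqrt D$.

Put $\alpha=u_i(Z_i,y)-b_0$. Since $v$ is $L$-Lipschitz,

$$|S_j-v_a(Z)-\alpha/r_j|\le L\sigma+2L\sigma\sqrt D\le3LD\sigma .$$

Hence $|S_j-S_1|\le2L\sigma$ implies

$$|S_1-v_a(Z)-\alpha/r_j|\le5LD\sigma. \tag{7}$$

On $[\sigma,2\sigma]$, the map $r\mapsto\alpha/r$ is monotone, with derivative at least $|\alpha|/(4\sigma^2)$ in absolute value. If $|\alpha|>\sigma^{3/2}$, then (7) has conditional probability at most $40LD\sigma^2/|\alpha|\le40LD\sqrt\sigma$.

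Let $\mathcal B$ be the event that no round is quiet, or that (7) holds with $|\alpha|>\sigma^{3/2}$ for some player and some quiet round. Then

$$\mathbb P(\mathcal B)\le D^sT^{-A-1}+40sLD^2\sqrt\sigma\le CT^{-A-1}.$$

Outside $\mathcal B$, (7) shows that every accepted slope satisfies $|S_1-v_a(Z)|\le\sqrt\sigma+5LD\sigma\le2\sqrt\sigma$.

**Rejections are rare.** Let $\mathbf 1_a$ indicate that coordinate $a$ is selected and accepted. If no other player selects a coordinate and nobody audits during the step, all slopes are within $L\sigma$ of $v_a(Z)$, so the test is passed. For large $m$ this gives

$$q\ge\mathbb E\mathbf 1_a\ge q(1-Dq-D\ell p)\ge q-2Dq^2 .$$

Put $\hat Z=Z+\eta\sum_a\mathbf 1_av_a(Z)e_a$ and $\Delta=Z-x^\star$. We have $\langle v(Z),\Delta\rangle\le-\mu\|\Delta\|^2$ and $\|v(Z)\|\le L\|\Delta\|$. Therefore

$$\mathbb E\|\hat Z-x^\star\|^2\le\big(1-2\eta q\mu+4\eta Dq^2L+\eta^2qL^2\big)\|\Delta\|^2=(1-2\gamma)\|\Delta\|^2 .$$

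By Jensen's inequality, $\mathbb E\|\hat Z-x^\star\|\le(1-\gamma)\|\Delta\|$. Outside $\mathcal B$, nonexpansiveness of the projection gives $\|Z^+-x^\star\|\le\|\hat Z-x^\star\|+2\eta\sqrt{D\sigma}$. □

## B PROOF OF THEOREM 4.2

Write $\bar X_t$ for the intended action in round $t$.

### B.1 Convergence

Fix a large $m$, put $T=2^m$, and condition on the history before epoch $m-1$. We analyze epochs $m-1$ and $m$ with the fallback disabled. We will show that, with probability $1-\mathcal O(T^{-A})$, nobody reaches the failure limit. On that event the modified and true processes coincide.

**Base points.** Number the completed steps of the two epochs consecutively. There are at most $T$ of them. Let $Z^{(k)}$ be the base profile after $k$ steps.

In both epochs $\sqrt\sigma\le e^{-T/4}$, and $\gamma\le\frac1{32}$. Iterating Lemma 3.1 gives

$$\mathbb E\big[\|Z^{(k)}-x^\star\|\,\mathbf 1\{\text{no event }\mathcal B\text{ in the first }k\text{ steps}\}\big]\le2m\sqrt D\,e^{-\gamma k}+\frac C\gamma e^{-T/4}\le C'me^{-\gamma k}.$$

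By Markov's inequality and a union bound, with probability $1-\mathcal O(T^{-A})$ we have $\|Z^{(k)}-x^\star\|\le T^{A+2}e^{-\gamma k}$ for all $k$. Probes have length at most $2e^{-T/2}$, so on this event

$$\|\bar X_t-x^\star\|\le2T^{A+2}e^{-\gamma k}\quad\text{whenever $k$ steps are complete before round }t. \tag{8}$$

From the last step of the first warm-up onwards, the right side is at most $\frac12e^{-\gamma\sqrt T/2}$. Under Dense, epoch $m-1$ contains $\lfloor T/(2\ell)\rfloor$ steps. The right side is then at most $\frac12e^{-c_0T}$ throughout epoch $m$.

**Clashes.** Call an open round $t$ a *clash* if rounds $t-1$ and $t$ together contain at least two audits. Under Paired, a clash is a pair containing at least two audits.

Draw the audit coins in advance. In an epoch of length $T'$, each clash has probability at most $2D^2/T'$. Clashes at rounds of the same parity, or at distinct pairs, depend on disjoint coins. With $j=\lceil(m-1)/2\rceil$, the probability of $m-1$ or more clashes in an epoch is therefore at most

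$$2(2D^2)^j/j!=\mathcal O(T^{-A}).$$

From now on, assume that (8) holds and that each epoch has fewer than $m-1$ clashes.

**Failures.** Suppose player $i$ audits in round $t$ without a clash, and let $t'$ be the round used for comparison. The two payoffs differ by at most

$$\delta L\big(\|\bar X_t-x^\star\|+\delta\big)+|u_i(\bar X_t)-u_i(\bar X_{t'})|. \tag{9}$$

The first term is at most $\delta/(2T)$, by (8) and $\delta\le4T^{-2}$. In both epochs the tolerance is at least $\delta/T$. So the audit passes whenever the second term is at most $\delta/(2T)$.

Under Sparse and Paired, the second term vanishes. Only clashes cause failures, and the limit is never reached.

Under Dense, let $G$ be the modulus constant of the payoffs on the unit ball about $x^\star$. The second term is at most $G\omega(e^{-\gamma\sqrt T/2})=\mathcal O(T^{-7/2})$, so coarse audits fail only at clashes. In epoch $m-1$, a player thus has at most $m-1$ fine failures and fewer than $m-1$ coarse ones. This is below the limit.

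In epoch $m$, the fine radius equals $T^2\omega(e^{-c_0T})$, because this quantity is $\mathcal O(T^{-5})$. The second term of (9) is at most $G\omega(e^{-c_0T})\le\delta/(2T)$. Fine audits now also fail only at clashes, so every player keeps the fine radius.

**Conclusion.** Let $k_0$ be the number of steps in epoch $m-1$. With probability $1-\mathcal O(T^{-A})$, every round $t$ of epoch $m$ satisfies

$$\|X_t-x^\star\|\le2T^{A+2}e^{-\gamma k_0}+\sqrt D\,\delta .$$

Recall that $T\le t<2T$. Under Dense, the bound is at most $t^3\omega(e^{-c_0t/2})$, since $\omega(r)\ge r$. Under Sparse and Paired, $\delta=e^{-T}$, and $k_0$ is at least $T^\kappa/4$ and $T/(5\ell)$ respectively. These give the stated rates. Summing the failure probabilities over epochs proves (2).

### B.2 Regret

Fix a player, a comparator $y$ and an epoch $m\ge1$, possibly cut off at round $n$. On the region containing $y$ and all possible actions, $\|\nabla f_t\|=\mathcal O(m)$ and $|f_t|=\mathcal O(m^2)$.

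The warm-up costs $\mathcal O(m^2\sqrt T)$. The fallback costs $\tilde{\mathcal O}(\sqrt T)$ in expectation: apply the Fact conditionally on the history at its start, padding with constant losses up to length $T$. In the remaining rounds, replacing $X_t$ by $\bar X_t$ costs $\mathcal O(mT^{-2})$ per round.

**Open rounds.** Call an open round *steep* if $\|\nabla f_t(\bar X_t)\|_\infty>2/T$. Under Dense and Sparse, the function $f_t$, the radius $\delta$ and the previous payoff are fixed before the audit is drawn. If every choice of $w$ would pass, including $w=0$, concavity gives

$$\delta\langle\nabla f_t(\bar X_t),w\rangle\ge f_t(\bar X_t+\delta w)-f_t(\bar X_t)\ge-2\delta/T\qquad\text{for all }w=\pm e_j .$$

Such a round is not steep. A steep round therefore produces a failure with conditional probability at least $p/(2D+1)$. There are at most $2m$ failures, so the expected number of steep rounds is at most $2m(2D+1)\sqrt T$. Hence

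$$\mathbb E\sum_{t\text{ open}}\|\nabla f_t(\bar X_t)\|\,\|y-\bar X_t\|=\mathcal O(m^3\sqrt T). \tag{10}$$

By concavity, this proves the bound for Dense.

Under Paired, an oblivious adversary fixes both functions of a pair in advance. The comparison payoff is then independent of $w$, even when it is observed later. A pair containing a steep round produces a failure with probability at least $p/(4D+2)$. So (10) holds with all paired rounds counted as open.

**Closed rounds under Sparse.** Consider a cycle with base point $Z$, and put $d=\|y-Z\|=\mathcal O(m)$. Each of its rounds contributes at most

$$\|\nabla f_t(Z)\|\,d-\tfrac\nu2d^2+\mathcal O(mT^{-2}).$$

The gradient terms of the open rounds are covered by (10). There are $\ell+1$ closed rounds, so the remaining contribution of a complete cycle is at most $Cmd-\nu Bd^2/2$. This is $\mathcal O(m^2)$ if $\nu=0$, and at most $C^2m^2/(2\nu B)$ if $\nu>0$.

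There are at most $T/B$ complete cycles, and at most one incomplete cycle, which costs $\mathcal O(m^2)$. The totals are $\tilde{\mathcal O}(T^\kappa)$ and $\tilde{\mathcal O}(T^{2\kappa-1})$ respectively. Summing over epochs completes the proof. □

## C PROPERTIES OF THE RANDOM GAME

### C.1 Proof of Lemma 4.6

**Regularity.** Let $I_k=[z_k-\lambda^k,z_k+\lambda^k]$. The two possible intervals $I_{k+1}$ are disjoint and lie in the middle half of $I_k$.

The $k$-th summand in (5) is supported in $I_k$ and is affine on its middle half. Its second derivative is bounded by $\frac12$, and these second derivatives have disjoint supports. So all partial sums of $\phi$ have second derivative in $[\frac12,\frac32]$. The series converges in $C^1$, and Assumption 1 follows. Also,

$$\phi'(y^\star)=y^\star-\sum_{k\ge0}2\varsigma_{k+1}\lambda^{k+1}=0 .$$

The integer translates of $\Lambda$ sum to one. The inner sum in (6) therefore takes values in $[0,1]$ and is $(2/d_m)$-Lipschitz. As $\sum_m(m+2)^{-2}<1$, the function $h$ is continuous with values in $[0,1]$. Definition 2.1 gives $\omega(d)\min\{1,r/d\}\le\omega(r)$, so $|h(y)-h(y')|\le2\omega(|y-y'|)$.

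**Hitting times.** Let $\tau_k=\inf\{t:Y_t\in I_k\}$. Let $\mathcal H_k$ be generated by player 2's seed and $\varsigma_1,\dots,\varsigma_k$. Outside $I_k$, the function $\phi$ depends only on these signs. Hence $\tau_k$ and $Y_{\tau_k}$ are $\mathcal H_k$-measurable.

The event $E_k=\{\tau_k=\infty\text{ or }Y_{\tau_k}\notin I_{k+1}\}$ lies in $\mathcal H_{k+1}$ and has probability at least $\frac12$ given $\mathcal H_k$. By Azuma's inequality and Borel–Cantelli, almost surely at least $k/3$ of $E_0,\dots,E_{k-1}$ occur for all large $k$. If $E_j$ occurs and $\tau_j<\infty$, then $\tau_{j+1}>\tau_j$. Thus $\tau_k\ge k/3$ for large $k$.

**Novel rounds.** Let $j$ be large, and suppose $E_j$ occurs and $\tau_{j+2}<\infty$. All actions up to time $\tau_j$ lie outside $I_{j+1}$. If $(\tau_j,\tau_{j+2}]$ contained no novel round, induction on $t$ would give

$$\mathrm{dist}\big(Y_{\tau_{j+2}},\mathbb R\setminus I_{j+1}\big)\le\sum_{t>\tau_j}2\lambda^{5t}\le\lambda^{5j/3}<\tfrac12\lambda^{j+1}.$$

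This is impossible, because $I_{j+2}$ lies in the middle half of $I_{j+1}$.

Each round belongs to at most two of the windows $(\tau_j,\tau_{j+2}]$. So there is a finite random $k_1$ such that $\mathsf N(\tau_k)\ge k/7$ whenever $k\ge k_1$ and $\tau_k<\infty$.

Given $n$, take $k=k_1+7\mathsf N(n)+1$. Then $\tau_k>n$, so $Y_n\notin I_k$. Since $y^\star\in I_{k+1}$, we get $|Y_n-y^\star|\ge\lambda^k/2$. Taking logarithms proves the claim. □

### C.2 Proof of Proposition 4.7

**The adversary.** Define

$$H_t(x)=\int_0^{|x|}\min\{r,\varepsilon_t\}\,dr,\qquad \psi(x)=\begin{cases}x,&x\le1,\\2-1/x,&x>1.\end{cases}$$

The function $H_t$ is convex and equals $x^2/2$ for $|x|\le\varepsilon_t$. The function $\psi$ is concave and $1$-Lipschitz, with $\psi\le2$ and $|\psi(x)|\le|x|$.

The adversary draws the signs, the coefficients and a seed for player 2, and computes $Y_1,\dots,Y_n$. Let $\mathcal S$ consist of the first $k$ novel rounds in $[n_0,n]$, or all of them if there are fewer.

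For $t\in\mathcal S$, let $j_t$ be an integer nearest to $Y_t/d_{m(t)}$, and write $\xi_t=\xi_{m(t),j_t}$. The corresponding bump has a value $\Lambda_t\ge\frac12$ at $Y_t$. By novelty, it vanishes at every earlier $Y_{t'}$. In particular, the coefficients $\xi_t$ for $t\in\mathcal S$ are distinct entries of the table $(\xi_{m,j})$.

Let $J_t=1$ if $t\in\mathcal S$ and $\sum_{r=n_0}^{t-1}X_r^2/a_{m(r)}^2\le Q$, and let $J_t=0$ otherwise. In round $t$ the adversary plays

$$f_t(x)=-H_t(x)+gJ_t\psi(x)+o_t,$$

where $o_t$ is $h(Y_t)$ computed from the current table and clipped to $[0,1]$. If $J_t=1$, then after seeing $X_t$ it adds $g\psi(X_t)/(a_{m(t)}\Lambda_t)$ to the entry $(m(t),j_t)$.

This is an adaptive adversary with $f_t\in\mathcal F_0$. If every $\varepsilon_t$ is infinite, then $f_t\in\mathcal F_1$. We claim that

$$\mathbb P\Big(\sum_tJ_t=k\Big)\ge\frac14. \tag{11}$$

**Change of measure.** Condition on both seeds, the signs, and all coefficients except the initial values $(\xi_t)_{t\in\mathcal S}$. These remain independent with density $\mathsf p$.

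For $\zeta\in\mathbb R^{\mathcal S}$, let $X_t(\zeta)$ be player 1's action in the game (4) when these coefficients equal $\zeta$. It depends only on $(\zeta_r)_{r<t}$. For $t\in\mathcal S$, define

$$s_t(\zeta)=\frac{g\,\psi(X_t(\zeta))}{a_{m(t)}\Lambda_t}\ \mathbf 1\Big\{\sum_{r=n_0}^t\frac{X_r(\zeta)^2}{a_{m(r)}^2}\le Q\Big\}.$$

Then $\sum_ts_t(\zeta)^2\le\Sigma:=4g^2Q$ for every $\zeta$. Define $\zeta'$ recursively by $\zeta'_t=\xi_t+s_t(\zeta')$. Its density is $\prod_t\mathsf p(\zeta_t-s_t(\zeta))$, while $\xi$ has density $\prod_t\mathsf p(\zeta_t)$.

The function $\sqrt{\mathsf p}$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi$. For any real shift $u$, it follows that

$$\int\sqrt{\mathsf p(r)\,\mathsf p(r-u)}\,dr\ge1-\frac{\pi^2u^2}2 .$$

The Hellinger affinity of the two joint densities is therefore at least $1-\pi^2\Sigma/2$. To see this, use induction on the number of coordinates. The first shift is a constant $u$. Given the first coordinate, the remaining squared shifts sum to at most $\Sigma-u^2$. The affinity is thus at least

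$$\Big(1-\frac{\pi^2u^2}2\Big)\Big(1-\frac{\pi^2(\Sigma-u^2)}2\Big)\ge1-\frac{\pi^2\Sigma}2 .$$

Total variation is at most $\sqrt{2(1-\text{affinity})}$. So the laws of $\zeta'$ and $\xi$ are within $2\pi g\sqrt Q\le\frac14$ of each other.

**Consistency.** Let $E'$ be the set of $\zeta\in[0,1]^{\mathcal S}$ for which $E$ holds, and suppose $\zeta'\in E'$. We show by induction that the play against the adversary is $X_t(\zeta')$, with the same payoffs as in the game with coefficients $\zeta'$.

Assume this holds before round $t$. Then $X_t=X_t(\zeta')$. The budget $Q$ has not been exceeded, so $J_r=\mathbf 1_{r\in\mathcal S}$ for all $r\le t$. The entries of earlier rounds have been changed to their values in $\zeta'$, and the entries of later rounds do not affect $h(Y_t)$. All entries lie in $[0,1]$, so no clipping occurs. Hence

$$o_t=h_{\zeta'}(Y_t)-gJ_t\psi(X_t).$$

Since $|X_t|\le\varepsilon_t$, we get $f_t(X_t)=-X_t^2/2+h_{\zeta'}(Y_t)$, which completes the induction.

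Thus $\zeta'\in E'$ implies $\sum_tJ_t=k$. Removing the conditioning gives $\mathbb P(\zeta'\in E')\ge\mathbb P(E)-\frac14$, and (11) follows.

**Regret.** Every round with $J_t=1$, except possibly the last, ends within the budget. Since $a_m\le1$, Cauchy–Schwarz gives, on every path,

$$g\sum_tJ_t\psi(X_t)\le g\sqrt{kQ}+2\le\sqrt k+2 .$$

Using $H_t\ge0$ and (11), for every $y\in[0,1]$ we obtain

$$\mathbb E\sum_{t\le n}\big[f_t(y)-f_t(X_t)\big]\ge\frac{gyk}4-\sum_{t\le n}H_t(y)-\sqrt k-2 .$$

Taking $y=1$ proves the first bound. For the second, replace every $\varepsilon_t$ by $\infty$, which only enlarges $E$, and take $y=gk/(4n)$. □

## D LOWER BOUND PROOFS

Suppose a pair of rules has speed $K$ throughout $\mathfrak G(\omega)$. By Fubini's theorem, the limit inferior in Definition 2.2 is almost surely positive in the random game. Together with Lemma 4.6, this yields deterministic $c_1,c_2>0$ and $n_1$ such that, with probability at least $\frac34$,

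$$|X_t|\le e^{-c_1K(t)}\quad\text{and}\quad\mathsf N(t)\ge3c_2K(t)\qquad\text{for all }t\ge n_1. \tag{12}$$

We also use

$$a_{m(t)}\ge\frac{\omega(e^{-C_0t})}{(\log_2t+2)^2}. \tag{13}$$

### D.1 Proof of Theorem 4.1

Part (i) follows from Theorem 4.2(i), because $t^3\omega(e^{-ct})=\mathcal O(t^3e^{-c\theta t})$.

For part (ii), take $K(t)=t$ in (12) and put $\theta=c_1c_2/(2C_0)$. Since $\omega$ is not Hölder, there are arbitrarily small $r$ with $\omega(r)\ge r^\theta$. Taking $n=\lfloor\log(1/r)/C_0\rfloor$ gives arbitrarily large $n$ with

$$\omega(e^{-C_0n})\ge e^{-c_1c_2(n+1)/2}.$$

For such $n$, put $n_0=\lceil c_2n\rceil$ and $k=\lfloor c_2n\rfloor$. On the event (12), the interval $[n_0,n]$ contains at least $k$ novel rounds. By (13),

$$\sum_{t=n_0}^n\frac{X_t^2}{a_{m(t)}^2}\le n(\log_2n+2)^4e^{-c_1c_2(n-1)}\longrightarrow0 .$$

Apply Proposition 4.7 with $g=1$, $Q=(8\pi)^{-2}$ and $\varepsilon_t=\infty$. Along these $n$, it gives $\mathrm{Reg}_1(n)\ge(c_2^2/32-o(1))\,n$. □

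### D.2 Proof of Theorem 4.3 and Corollary 4.4

By (3), $e^{-c_1K(t)}\le t^{-2}\omega(e^{-C_0t})$ for large $t$. By (13), we can therefore fix $n_0\ge n_1$ such that

$$\sum_{t\ge n_0}\frac{e^{-2c_1K(t)}}{a_{m(t)}^2}\le Q:=(8\pi)^{-2},\qquad\sum_{t\ge n_0}e^{-c_1K(t)}\le1 .$$

Take $g=1$ and $k=\lfloor c_2K(n)\rfloor$. Let $\varepsilon_t=\infty$ for $t<n_0$, and $\varepsilon_t=e^{-c_1K(t)}$ otherwise. For large $n$, the event (12) is contained in $E$, and $k\le n$ because $\mathsf N(n)\le n$. Proposition 4.7 gives

$$\mathrm{Reg}_0(n)\ge\frac k4-n_0-\sqrt k-2,\qquad\mathrm{Reg}_1(n)\ge\frac{k^2}{32n}-\sqrt n-2 .$$

This proves the theorem.

For the corollary, Theorem 4.2 attains each of the stated exponents. Use Dense$(\omega_\beta)$ for the exponent $\beta>0$, Sparse for $(1+\rho)/2$ and for $\rho$, and Paired against oblivious adversaries.

Conversely, Lemma 4.6 and $\mathsf N(n)\le n$ exclude $\kappa>1$ for all rules. If $\kappa>\beta$, then $K(n)=n^\kappa$ satisfies (3) for $\omega_\beta$. Theorem 4.3 then contradicts $\mathrm{Reg}_0=\tilde{\mathcal O}(n^\rho)$ when $\kappa>\rho$. It contradicts $\mathrm{Reg}_\nu=\tilde{\mathcal O}(n^\rho)$ when $2\kappa-1>\rho$. □

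### D.3 Proof of Theorem 4.5

Since $\frac52-2\kappa<1$, we may assume $b<1$. Use the random game with $\omega=\omega_0$. Player 2 behaves exactly as it would with $h=0$. The speed hypothesis and Lemma 4.6 therefore give $c_2>0$ such that, for large $n$,

$$\mathbb P\big(\mathsf N(n)\ge k\big)\ge\tfrac34,\qquad k=\lfloor c_2n^\kappa\rfloor .$$

Suppose the conclusion fails. Then $W=\sup_tt^b\,\mathbb E[X_t^2\mid\text{game}]$ is finite for every realization of the game. Choose $W_0\ge1$ with $\mathbb P(W>W_0)\le\frac18$. By Markov's inequality,

$$\mathbb P\Big(W\le W_0,\ \ \sum_{t\le n}X_t^2>\frac{8W_0n^{1-b}}{1-b}\Big)\le\frac18 .$$

By (13), the event $E$ then has probability at least $\frac12$ for

$$n_0=1,\qquad\varepsilon_t=\infty,\qquad Q=\frac{8W_0n^{1-b}(\log_2n+2)^4}{1-b}.$$

Proposition 4.7 with $g=1/(8\pi\sqrt Q)$ gives, for some $c>0$,

$$\mathrm{Reg}_1(n)\ge c\,\frac{n^{2\kappa-2+b}}{\log^4n}-\sqrt n-2 .$$

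Since $2\kappa-2+b>\frac12$, this contradicts $\mathrm{Reg}_1(n)=\tilde{\mathcal O}(\sqrt n)$. □
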